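# Threshold Corrections for Coupled Drift Diffusion Models on Undirected Networks, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the coupled drift diffusion model (DDM) on a connected undirected network of $n$ identical decision-makers, in the free response paradigm with symmetric thresholds. For a decoupled approximation of this model, Srivastava and Leonard compared node $k$ with a centralized DDM whose threshold is moved by $\pm K/\sqrt{\mu_k}$. Here $\mu_k$ is the node certainty index and $K$ is an unspecified large constant. We determine the correction $K$ for the coupled model itself, up to an additive constant independent of the network, the node, the drift and the threshold. For the expected decision time, $K$ is the mean maximum of a stationary Gaussian process over an explicit window. This holds at every threshold, with the corrected threshold truncated at zero. For the error rate, $K$ is an exponential mean of the same maximum. The resulting upper bound holds at every threshold, and the matching lower bound holds if the drift is weak or the threshold is large. For weak drift, the largest $K$ over all networks is $\sqrt{2\log n}+O(1)$. Complete graphs attain this value, whereas rings have $K=O(1)$. A random energy model formula evaluates both means on every such network up to $O((\log n)^{1/4})$. We also give trees in which, at a weak drift and a common large threshold, the more central of two nodes errs more often by an unbounded factor.

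## I. Introduction

A group that pools noisy evidence can decide more reliably than any of its members. When pooling takes place through a network, each member holds a perturbed version of the pooled evidence, and the perturbation can trigger a premature decision. In this paper we ask how large this effect is, and which features of the network determine it.

The drift diffusion model (DDM) is a standard description of a single decision-maker facing two alternatives [2]. Poulakakis, Scardovi and Leonard [3] coupled DDMs through a graph Laplacian. They introduced the node certainty index $\mu_k$ and showed that it orders nodes as information centrality does.

Srivastava and Leonard [1] studied this model in the free response paradigm, where a node decides when its evidence first reaches $\pm\eta$. They replaced the coupled dynamics by a decoupled *reduced DDM*. For large thresholds and a sufficiently large $K$, their Proposition 8 places the expected decision time and the error rate of the reduced DDM between those of centralized DDMs with thresholds $\eta\pm K/\sqrt{\mu_k}$. The statement carries a probability qualifier that deteriorates as the expected decision time grows. From simulations, they proposed that a node of the coupled DDM acts as a centralized DDM with a single corrected threshold $\eta-\bar K(\beta)/\sqrt{\mu_k}$, where $\beta$ is the drift rate.

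Later work concerns discrete time. Sahu and Kar [4] bounded the error probabilities and stopping times of a consensus-based sequential test in terms of network connectivity, and Liu and Mei [5] sharpened these bounds. Li and Wang [6] proved that, on a fixed network, the delay relative to the centralized test stays bounded as the error probabilities vanish. For tests with a prescribed sample size, exact error asymptotics were obtained recently in [7], [8].

A second related literature treats perturbed random walks and Gaussian extremes. It includes nonlinear renewal theory with stationary perturbations [9], ruin asymptotics for perturbed walks, in which exponential moments of the perturbation appear [10], and Pickands-type asymptotics [11]. These limit theorems fix the process and let the threshold grow. Our aim is an estimate that is two-sided and uniform over networks and drift rates.

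We make three contributions, all for connected undirected networks.

First, we determine $K$ up to a universal additive constant, for both the coupled and the reduced DDM, with no probability qualifier (Theorem 4). There are two corrections, one for the expected decision time and one for the error rate. All the bounds hold at every threshold, except the matching lower bound on the error rate, which needs a weak drift or a large threshold.

Second, we evaluate the corrections. We find their largest values over all networks up to a constant (Proposition 6), and we give a formula for each network up to $O((\log n)^{1/4})$ (Theorem 7). These expressions are the free energies of Derrida's random energy model [12] and of its continuous version due to Bovier and Kurkova [13]. The analogy between multiscale stationary fields and such models is due to Fyodorov and Bouchaud [14].

Third, we show by examples that $n$, $\beta$ and $\mu_k$ do not determine the corrections, that the two corrections can be far apart, and that centrality need not order error rates.

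Section II recalls the models and Section III collects preliminary estimates. Section IV proves the performance bounds, and Section V evaluates the corrections. Section VI contains examples and a threshold design rule, and Section VII concludes.

## II. Decision-Making Models

### A. The coupled and centralized DDMs

Let $L$ be the Laplacian of a connected undirected graph with $n\ge2$ nodes and positive edge weights. Denote its eigenvalues by $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and its orthonormal eigenvectors by $u^{(p)}$. The coupled DDM with drift rate $\beta>0$ and unit diffusion rate is

$$d\boldsymbol x=(\beta\mathbf 1_n-L\boldsymbol x)\,dt+d\boldsymbol W,\qquad \boldsymbol x(0)=\mathbf 0_n, \tag{1}$$

where $\boldsymbol W$ is a standard $n$-dimensional Wiener process. As in [1], nodes keep following (1) after they decide.

Fix a node $k$ and a threshold $\eta>0$. The decision time, its mean and the error rate are

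$$T=\inf\{t:|x_k(t)|=\eta\},\qquad \mathrm{ET}_k=\mathbb E T,\qquad \mathrm{ER}_k=\mathbb P(x_k(T)=-\eta).$$

Projecting (1) on the eigenvectors gives $x_k=y+\epsilon$, with $y$ and $\epsilon$ independent. The *centralized DDM* $y=\mathbf 1_n^\top\boldsymbol x/n$ is a Brownian motion with drift $\beta$ and variance $1/n$ per unit time. The *error process* $\epsilon$ is a sum of independent Ornstein–Uhlenbeck processes started at zero, with rates $\lambda_p$ and stationary variances $(u_k^{(p)})^2/(2\lambda_p)$, $p\ge2$. The node certainty index is defined by

$$\frac1{\mu_k}=\sum_{p=2}^n\frac{(u_k^{(p)})^2}{2\lambda_p}.$$

### B. The reduced DDM

The reduced DDM of [1] replaces $\epsilon$ by a single Ornstein–Uhlenbeck process with rate $\mu_k/2$ and stationary variance $1/\mu_k$, again started at zero and independent of $y$. The results of Sections III–V apply to it with the same proofs, on taking $r(t)=e^{-t/2}$ below and reading $\lambda_2$ as $\mu_k/2$.

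### C. Effective thresholds

We have $\mathrm{ER}_k\le1/2$. Indeed, a path that reaches $-\eta$ first still does so after $\beta t$ is subtracted, and the driftless process is symmetric. We can therefore invert the performance formulas of the centralized DDM [2].

**Definition 1 (*Effective thresholds*).** The numbers $\eta^{\rm time},\eta^{\rm err}\ge0$ are defined by

$$\mathrm{ET}_k=\frac{\eta^{\rm time}}{\beta}\tanh(n\beta\eta^{\rm time}),\qquad \mathrm{ER}_k=\frac1{1+e^{2n\beta\eta^{\rm err}}}. \tag{2}$$

For $\eta\ge K/\sqrt{\mu_k}$, the inequalities in [1, Proposition 8] read

$$\sqrt{\mu_k}\,|\eta^{\rm time}-\eta|\le K,\qquad \sqrt{\mu_k}\,|\eta^{\rm err}-\eta|\le K. \tag{3}$$

We will determine the left-hand sides up to a universal constant.

## III. Properties of the Coupled DDM

In this section we define the threshold corrections and estimate $\epsilon$ and $y$ on time intervals of a suitable length. Throughout, $C,C_1,\dots$ are positive universal constants, and $C$ may change from line to line.

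### A. The correction function

Set

$$b=\frac{2n\beta}{\sqrt{\mu_k}},\qquad \tau=\frac n{1+b},\qquad \ell=\log(1+\tau). \tag{4}$$

We call the drift *weak* if $b\le1$. Let $Z$ be the continuous centered stationary Gaussian process with covariance

$$r(t)=\mu_k\sum_{p=2}^n\frac{(u_k^{(p)})^2}{2\lambda_p}e^{-\lambda_pt/\mu_k},\qquad t\ge0. \tag{5}$$

The function $r$ is positive, convex and strictly decreasing, and $r(0)=1$. Moreover,

$$\mathbb E(Z(t)-Z(0))^2=2(1-r(t))=\mu_k\int_0^{t/\mu_k}\Big([e^{-sL}]_{kk}-\frac1n\Big)ds\le t. \tag{6}$$

For a random variable $X$, write $[X]_c=c^{-1}\log\mathbb Ee^{cX}$ for $c>0$, and $[X]_0=\mathbb EX$. This quantity is nondecreasing in $c$ and additive over independent sums.

**Definition 2 (*Correction function*).** The correction function of node $k$ is

$$K(c)=[S]_c,\qquad S=\max_{0\le t\le\tau}Z(t). \tag{7}$$

We abbreviate $\kappa=K(0)$.

We use three standard facts about bounded separable centered Gaussian processes [15], [16].

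- *Slepian's inequality.* If two processes have equal variances, the one with pointwise smaller covariance has the stochastically larger supremum.
- *The Sudakov–Fernique inequality.* The process with pointwise larger increment variances has the larger expected supremum.
- *Concentration.* If all variances are at most $a$, the supremum $M$ satisfies $\mathbb Ee^{c(M-\mathbb EM)}\le e^{c^2a/2}$ for real $c$. Hence each tail of $M-\mathbb EM$ beyond $u\ge0$ has probability at most $e^{-u^2/(2a)}$.

Concentration and the inequality $S\ge Z(0)$ give

$$\max\{\kappa,c/2\}\le K(c)\le\kappa+c/2. \tag{8}$$

**Remark 1 (*Normalization*).** The process $\sqrt{\mu_k}\,\boldsymbol x(t/\mu_k)$ is a coupled DDM with Laplacian $L/\mu_k$ and drift $\beta/\sqrt{\mu_k}$. This change multiplies $\eta$, $\eta^{\rm time}$ and $\eta^{\rm err}$ by $\sqrt{\mu_k}$, and preserves $b$, $r$ and $K$. In Lemmas 1–3 and in the proof of Theorem 4 we therefore take $\mu_k=1$. Then $b=2n\beta$, and $\epsilon$ has covariance $r(|t-s|)-r(t+s)$. □

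### B. The error process on a window

A *window* is an interval $[s,s+\tau]$ with $s\ge0$. Let $S_s$ be the maximum of $\epsilon$ on this window. The next lemma shows that starting $\epsilon$ at zero costs only a constant, however slowly the network mixes.

**Lemma 1 (*Window maxima*).** For all $s,u\ge0$ and $z\in\mathbb R$:

1. $\mathbb P(S_s\ge\kappa+u)\le e^{-u^2/2}$ and $\mathbb P(S_s\le\kappa-1-u)\le e^{-u^2/2}$;
2. $\mathbb P(S_s\ge z)\le2\,\mathbb P(S\ge z)$;
3. $\mathbb P(S_s\ge z-2)\ge\mathbb P(S\ge z)-e^{-1/(2r(2s))}$.

*Proof.* Starting each Ornstein–Uhlenbeck component from its stationary law gives $Z=\epsilon+\xi$. Here $\xi$ is centered Gaussian, independent of $\epsilon$, and has covariance $r(t+t')$. For $t<t'$,

$$\mathbb E(\xi(t)-\xi(t'))^2=r(2t)+r(2t')-2r(t+t')\le r(2t)-r(2t').$$

Compare $\xi$ with $B(r(2t))$, where $B$ is a standard Brownian motion. The Sudakov–Fernique inequality gives $\mathbb E\sup\xi\le\mathbb E\max_{[0,1]}B<1$. Thus $\mathbb ES_s\ge\kappa-1$, while Jensen's inequality gives $\mathbb ES_s\le\kappa$. The first statement follows by concentration.

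Given $\epsilon$, the value of $\xi$ at the first maximizer of $\epsilon$ in the window is nonnegative with probability at least $1/2$. This proves the second statement.

On the window, $\xi$ has variance at most $r(2s)$. Its maximum therefore exceeds $2$ with probability at most $e^{-1/(2r(2s))}$, which proves the third statement. ∎

The lemma also holds for $-\epsilon$. By independence, it applies conditionally on $y$ to windows and signs determined by $y$.

### C. Visits of the centralized DDM

**Lemma 2 (*Covering visits by windows*).** The centralized DDM has the following properties.

1. For $u\ge0$, $\mathbb P(\max_{t\le\tau}|y(t)|\ge\frac12+u)\le2e^{-u^2/2}$. In particular, $|y|\le3$ on $[0,\tau]$ with probability at least $0.9$.
2. Let $W>0$ and $d\ge1$. The times before $y$ leaves $(-W,W)$ at which $|y|\ge W-d$ can be covered by $N$ windows determined by $y$, with $\mathbb EN\le Cd^2$.
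3. Let $b\ge1$ and $i\in\mathbb Z$. The times at which $y\in[-i-1,-i]$ can be covered by $N$ windows determined by $y$, with $\mathbb EN\le56e^{b(3-i)}$.

*Proof.* Since $\beta\tau\le1/2$ and $\tau/n\le1$, the first statement follows from the reflection principle.

Let $\mathcal B$ be a closed set and $\sigma\le\infty$ a stopping time of $y$. Let $t_1$ be the first visit to $\mathcal B$, and let $t_{j+1}$ be the first visit at or after $t_j+\tau$. The windows starting at those $t_j<\sigma$ have disjoint interiors and cover all visits before $\sigma$. By the strong Markov property, $y$ stays within distance $3$ of $\mathcal B$ on each of them with conditional probability at least $1/2$. Their number $N$ therefore satisfies

$$\mathbb EN\le\frac2\tau\,\mathbb E\int_0^{\sigma+\tau}\mathbf 1\{\operatorname{dist}(y(t),\mathcal B)\le3\}\,dt.$$

Started from $v$, the process $y$ has expected occupation density $\beta^{-1}\min\{1,e^{b(a-v)}\}$ at the point $a$. If it is started at $a$ and killed at distance $d'$ on one side of $a$, either side, its density at $a$ is consequently

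$$\beta^{-1}(1-e^{-bd'})\le2n\min\{d',1/b\}\le4\tau\max\{d',1\}.$$

By the strong Markov property, this also bounds the density of $y$ killed outside $(-W,W)$, at a point within distance $d'$ of an endpoint. In the second statement the relevant part of $(-W,W)$ has length at most $2(d+3)$. Hence $\mathbb EN\le16(d+3)^2+2$.

For the third statement, take $\sigma=\infty$. The enlarged interval has length $7$, and the density on it is at most $\beta^{-1}e^{b(3-i)}\le4\tau e^{b(3-i)}$. ∎

## IV. Coupled DDM: Free Response Paradigm

In this section we first locate the pooled evidence at the moment node $k$ decides. We then convert this information into performance bounds.

### A. Pooled evidence at the decision time

Let

$$D=\operatorname{sign}(x_k(T))\,y(T),\qquad w=(\eta-\kappa)^+,$$

where $v^+=\max\{v,0\}$. Thus $D$ is the pooled evidence in favor of the chosen alternative.

**Lemma 3 (*Concentration of the pooled evidence*).** The decision time satisfies $\beta\,\mathbb ET=\mathbb Ey(T)<\infty$, and for all $u\ge0$,

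$$\mathbb P(|D-w|\ge u)\le Ce^{-u^2/C}.$$

*Proof.* Let $u\ge4$. Let $\sigma$ be the first time $|y|=w+u/2$, and let $\varsigma$ be the sign of $y(\sigma)$. By Lemmas 1 and 2, outside an event of probability $Ce^{-u^2/C}$,

$$\max_{[\sigma,\sigma+\tau]}|y-y(\sigma)|<u/4\quad\text{and}\quad\max_{[\sigma,\sigma+\tau]}\varsigma\epsilon>\kappa-u/4.$$

In that case $\varsigma x_k$ exceeds $w+\kappa\ge\eta$ somewhere in this window, so $T\le\sigma+\tau$. After enlarging $C$ to cover $u<4$, we obtain

$$\mathbb P\Big(\sup_{t\le T}|y(t)|\ge w+u\Big)\le Ce^{-u^2/C},\qquad u\ge0. \tag{9}$$

Since $y$ is unbounded, $T$ is almost surely finite. Letting $t\to\infty$ in $\beta\,\mathbb E(T\wedge t)=\mathbb Ey(T\wedge t)$ gives the first claim. Inequality (9) also bounds the upper tail of $D-w$, and it bounds both tails if $w=0$.

Suppose that $w=\eta-\kappa>0$, and let $i\ge1$ be an integer. Consider the event

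$$w-i-1<D\le w-i,\qquad \sup_{t\le T}|y(t)|<w+i.$$

On this event, $|\epsilon(T)|\ge\eta-D\ge\kappa+i$. Moreover, $T$ lies in one of the windows of Lemma 2(2), with $W=w+i$ and $d=2i+1$. Conditioning on $y$ and applying Lemma 1(1) to each window bounds the probability of the event by $Ci^2e^{-i^2/2}$. Together with (9), this gives

$$\mathbb P(w-i-1<D\le w-i)\le Ce^{-i^2/C}.$$

Summing over $i\ge\lfloor u\rfloor$ bounds the lower tail. ∎

### B. Bounds on the expected decision time and the error rate

We state the main result in the original units.

**Theorem 4 (*Performance of the coupled DDM*).** There is a universal constant $C$ with the following property. For the coupled DDM (1) on any connected undirected graph, any node $k$, and any $\beta,\eta>0$:

1. the expected decision time satisfies
$$\Big|\eta^{\rm time}-\Big(\eta-\frac{K(0)}{\sqrt{\mu_k}}\Big)^+\Big|\le\frac C{\sqrt{\mu_k}};$$
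2. the error rate satisfies
$$\Big(\eta-\frac{K(b)}{\sqrt{\mu_k}}\Big)^+-\frac C{\sqrt{\mu_k}}\le\eta^{\rm err}\le\Big(\eta-\frac{K(0)}{\sqrt{\mu_k}}\Big)^++\frac C{\sqrt{\mu_k}};$$
3. if $b\le1$, or if
$$\eta\ge\frac{K(0)+Cb}{\sqrt{\mu_k}}+\frac{C\beta\log(1+b)}{\lambda_2}, \tag{10}$$
then
$$\Big|\eta^{\rm err}-\Big(\eta-\frac{K(b)}{\sqrt{\mu_k}}\Big)^+\Big|\le\frac C{\sqrt{\mu_k}}.$$

The same statements hold for the reduced DDM.

*Proof.* Take $\mu_k=1$, and let $U=\{x_k(T)=\eta\}$, so that $\mathbb P(U)\ge1/2$. By Girsanov's theorem, the likelihood ratio of drift $-\beta$ to drift $\beta$ at time $t$ is $e^{-by(t)}$. Reversing the drift has the same effect on the law of $(y,\epsilon)$ as changing both signs. This gives Wald's likelihood ratio identity: for measurable $\phi\ge0$,

$$\mathbb E[\phi(D);U^c]=\mathbb E[\phi(D)e^{-bD};U]. \tag{11}$$

Taking $\phi=1$ yields

$$e^{-b\eta^{\rm err}}=\frac{\mathrm{ER}_k}{1-\mathrm{ER}_k}=\mathbb E[e^{-bD}\mid U]. \tag{12}$$

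*Step 1: the expected decision time.* Lemma 3 and (11) give

$$\beta\,\mathrm{ET}_k=\mathbb E[D(1-e^{-bD});U]=\mathbb E[D\tanh(bD/2)].$$

Put $g(v)=\tanh(bv/2)$ and $f(v)=vg(v)$, so that $f(\eta^{\rm time})=\mathbb Ef(|D|)$. On $[0,\infty)$ the function $g$ is increasing and concave, with $g(0)=0$. Hence $0\le f'\le2g$.

Let $v=\max\{w,1\}$ and $\Delta=\big||D|-v\big|\le|D-w|+1$. Concavity gives $g(v+\Delta)\le(1+\Delta)g(v)$. By Lemma 3,

$$|f(\eta^{\rm time})-f(v)|\le2g(v)\,\mathbb E[\Delta(1+\Delta)]\le C_1g(v).$$

Now $f(v+C_1)\ge(v+C_1)g(v)$, and $f(v-C_1)\le(v-C_1)g(v)$ whenever $v\ge C_1$. Since $f$ is increasing, $|\eta^{\rm time}-v|\le C_1$. This proves the first statement.

*Step 2: consequences of Jensen's inequality.* For every $b$, (12) gives

$$\eta^{\rm err}\le\mathbb E[D\mid U]\le w+2\,\mathbb E|D-w|\le w+C.$$

For $b\le1$, it also gives

$$e^{-b\eta^{\rm err}}\le e^{-bw}\big(2\,\mathbb Ee^{|D-w|}\big)^b,$$

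so that $\eta^{\rm err}\ge w-C$. In view of (8), the second and third statements hold for $b\le1$. From now on, $b>1$.

*Step 3: the upper bound on the error rate.* If $x_k(t)=-\eta$ and $y(t)\in[-i-1,-i]$, then $-\epsilon(t)\ge\eta-i-1$. Lemmas 2(3) and 1(2) give

$$\begin{aligned}\mathbb P(x_k\text{ ever reaches }-\eta)&\le112\sum_{i\in\mathbb Z}e^{b(3-i)}\,\mathbb P(S\ge\eta-i-1)\\&\le\frac{112e^{4b}}{1-e^{-b}}\,\mathbb Ee^{-b(\eta-S)}\le e^{-b(\eta-K(b)-C_2)}.\end{aligned} \tag{13}$$

Since $e^{-b\eta^{\rm err}}\le2\,\mathrm{ER}_k$ and $\eta^{\rm err}\ge0$, the second statement follows.

*Step 4: the lower bound on the error rate.* We first choose a level that carries the exponential moment of $S$. For integers $j\ge-2$, put $q_j=e^{b(\kappa+j)}\mathbb P(S\ge\kappa+j)$. Then

$$\mathbb Ee^{bS}\le e^{b(\kappa-2)}+e^b\sum_{j\ge-2}q_j.$$

Concentration gives $q_{-2}\ge e^{b(\kappa-2)}/2$ and $\sum_{j>4b}q_j\le e^{b\kappa}\sum_{j>4b}e^{-bj}\le e^{b\kappa}$. Hence $\mathbb Ee^{bS}\le e^{Cb}\max_{-2\le j\le4b}q_j$. So there is $z\le\kappa+4b$ such that $p=\mathbb P(S\ge z)$ satisfies

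$$e^{bz}p\ge e^{b(K(b)-C)},\qquad p\ge e^{-C_3b^2}. \tag{14}$$

The second inequality follows from the first and from $K(b)\ge\kappa$.

Since $r(t)\le e^{-\lambda_2t}$, Lemma 1(3) provides a constant $C_4$ such that

$$\mathbb P(S_s\ge z-2)\ge p/2\quad\text{for all }s\ge t_*:=C_4\log(1+b)/\lambda_2.$$

Put $u=\eta-z+5$. If the constant in (10) is large enough, then $u\ge\max\{32,2\beta t_*\}$.

Let $\sigma$ be the first time $y=-u$, and let $\mathbb Q=\mathbb P(\,\cdot\mid\sigma<\infty)$. By Girsanov's theorem, $\mathbb P(\sigma<\infty)=e^{-bu}$, and under $\mathbb Q$ the process $y$ has drift $-\beta$ before $\sigma$ and drift $\beta$ afterwards. The process $\epsilon$ keeps its law and remains independent of $y$. Under $\mathbb Q$, the time $\sigma$ has mean $u/\beta$ and variance $u/(n\beta^3)$. Chebyshev's inequality gives $\mathbb Q(\sigma<t_*)\le8/(bu)\le1/4$.

Let $H$ be the event

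$$\sigma\ge t_*,\qquad\max_{[\sigma,\sigma+\tau]}|y+u|\le3,\qquad\max_{[\sigma,\sigma+\tau]}(-\epsilon)\ge z-2.$$

Then $\mathbb Q(H)\ge\frac34\cdot0.9\cdot\frac p2\ge p/4$. On $H$, the process $x_k$ reaches $-u+3-(z-2)=-\eta$ by time $\sigma+\tau$. The decision is therefore wrong unless $x_k$ reaches $+\eta$ earlier.

The $\mathbb Q$-probability of reaching $+\eta$ before $\sigma$ is at most the right side of (13), by symmetry. On $H$ we have $y\le0$ during $[\sigma,\sigma+\tau]$, so reaching $+\eta$ in that window requires $S_\sigma\ge\eta$. By (8) and Lemma 1(1), these two possibilities have total probability at most

$$e^{-b(\eta-\kappa-b/2-C_2)}+e^{-(\eta-\kappa)^2/2}.$$

If the constant in (10) is large enough, this is at most $e^{-C_3b^2}/8\le p/8$. Using (14), we conclude that

$$e^{-b\eta^{\rm err}}\ge\mathrm{ER}_k\ge e^{-bu}p/8\ge e^{-b(\eta-K(b)+C)}.$$

Together with the second statement, this proves the third. ∎

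**Remark 2 (*The best constants in the earlier bounds*).** Under (10), the least $K$ for which the first inequality in (3) holds is $K(0)+O(1)$. For the second inequality it is $K(b)+O(1)$. Since $K(b)\ge b/2$, no $K$ independent of the drift makes the second inequality true at all large thresholds. □

## V. Evaluation of the Threshold Corrections

In this section we estimate $K(c)$ for every $c\ge0$. Theorem 4 uses the values $c=0$ and $c=b$. For $a,h\ge0$, define

$$\theta_c(a,h)=\inf_{m>c}\Big\{\frac{(m-c)a}2+\frac hm\Big\}=\begin{cases}\sqrt{2ah}-ac/2,&ac^2\le2h,\\ h/c,&ac^2>2h.\end{cases}$$

As a function of $(a,h)$, it is nondecreasing, concave and homogeneous of degree one. Replacing $m$ by $m+\sqrt{2d/a}$ shows that, for $d\ge0$,

$$\theta_c(a,h+d)\le\theta_c(a,h)+\sqrt{2ad},\qquad0\le\theta_c(a,h)\le\sqrt{2ah}. \tag{15}$$

Bounding a maximum of exponentials by their sum gives, for $m>0$,

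$$\Big[\max_{i\le N}X_i\Big]_m\le\frac{\log N}m+\max_{i\le N}\,[X_i]_m. \tag{16}$$

### A. The largest corrections

**Lemma 5 (*Estimates at one scale*).**

1. Let $V$ be a continuous centered Gaussian process on an interval of length at most $e^h-1$. Suppose it has variance $a$ and $\mathbb E(V(t)-V(s))^2\le|t-s|$. Then $[\max V]_m\le1+ma/2+h/m$ for all $m>0$.
2. The maximum $M_N$ of $N$ independent standard normal variables satisfies
$$[\sqrt a\,M_N]_c\ge ca/2+\theta_c(a,\log N)-C\sqrt a.$$

*Proof.* Split the interval into at most $e^h$ pieces of length at most one. On each piece the expected maximum is at most one, by comparison with Brownian motion. Concentration and (16) give the first statement.

For the second statement, we may take $a=1$ by scaling. The case $N=1$ is immediate. For $c\le\sqrt{2\log N}$, the claim follows from the classical bound $\mathbb EM_N\ge\sqrt{2\log N}-C$. Otherwise $c>1$, and the standard normal tail probability $q$ at $c$ satisfies $e^{-(c+1)^2/2}/\sqrt{2\pi}\le q\le1/N$. Thus $\mathbb P(M_N\ge c)\ge Nq/2$, and

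$$[M_N]_c\ge c+\frac{\log(Nq/2)}c\ge\frac c2+\frac{\log N}c-C.\qquad∎$$

The quantity $\Lambda$ below is a quantitative form of Berman's mixing condition [17].

**Proposition 6 (*Largest corrections*).** Let $\Lambda=\sup_{t\ge1}r(t)\log t$ and

$$\Phi(c)=\frac c2+\theta_c(1,\ell)=\begin{cases}\sqrt{2\ell},&c\le\sqrt{2\ell},\\ c/2+\ell/c,&c>\sqrt{2\ell}.\end{cases}$$

For every node of every connected undirected graph, and all $c\ge0$,

$$\Phi(c)-C(1+\Lambda)\le K(c)\le\Phi(c)+1.$$

*Proof.* For $m>c$, Lemma 5(1) and (6) give $K(c)\le K(m)\le1+m/2+\ell/m$. This is the upper bound.

For $\ell\le1$, the lower bound follows from (8). For $\ell>1$, sample $Z$ on $[0,\tau]$ at the multiples of $e^{\sqrt\ell}$. The number $N$ of samples is at least $e^{\ell-\sqrt\ell}/2$, so $\log N\ge\ell-2\sqrt\ell$. Their pairwise covariances are at most $\rho=r(e^{\sqrt\ell})\le\Lambda/\sqrt\ell$.

By Slepian's inequality, $S$ stochastically dominates $\sqrt\rho\,G+\sqrt{1-\rho}\,M_N$, where $G$ is an independent standard normal variable. Put $\gamma=(1-(2+\Lambda)/\sqrt\ell)^+$. Lemma 5(2) gives

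$$K(c)\ge\frac c2+\theta_c(1-\rho,\log N)-C\ge\frac c2+\gamma\,\theta_c(1,\ell)-C.$$

Finally, $(1-\gamma)\theta_c(1,\ell)\le\sqrt2\,(2+\Lambda)$ by (15). ∎

### B. A formula for every network

Define the correlation profile of node $k$ by

$$A(s)=r(e^{\ell-s}-1),\qquad0\le s\le\ell.$$

Let $\hat A$ be its least concave majorant, and let $\hat A'$ be the right derivative. Since $A'$ is continuous and positive, $\hat A'$ is bounded and bounded away from zero. Put

$$F(c)=\frac c2+\int_0^\ell\theta_c(\hat A'(s),1)\,ds,\qquad\text{so that}\qquad F(0)=\int_0^\ell\sqrt{2\hat A'(s)}\,ds.$$

The use of the concave majorant comes from [13]. The proof below compares $Z$ with Gaussian trees, and the greedy descent in its second half is the one used in [18].

**Theorem 7 (*Corrections on an arbitrary network*).** For every node of every connected undirected graph, and all $c\ge0$,

$$|K(c)-F(c)|\le C(1+\ell)^{1/4}.$$

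*Proof.* Both $K(c)-c/2$ and $F(c)-c/2$ lie in $[0,\sqrt{2\ell}+1]$, so we may assume $\ell\ge4$. Set

$$J=\lceil\sqrt\ell\,\rceil,\qquad h=\ell/J,\qquad s_j=jh,\qquad t_j=e^{\ell-s_j}-1.$$

Then $1\le\sqrt\ell/2\le h\le\sqrt\ell$, $t_0=\tau$, $t_J=0$ and $r(t_j)=A(s_j)$. For $1\le j<J$,

$$e^h\le t_{j-1}/t_j\le e^h/(1-e^{-1}).$$

*Upper bound.* Start with $[0,\tau]$ at level $0$. For $1\le j<J$, divide each interval of level $j-1$ into $\lceil t_{j-1}/t_j\rceil\le2e^h$ equal parts. Intervals of level $j$ then have length at most $t_j$. Put $a_0=A(0)$ and $a_j=A(s_j)-A(s_{j-1})$ for $1\le j\le J$.

Attach an independent $\mathcal N(0,a_j)$ variable to each interval of level $j<J$. To each interval of level $J-1$, attach also an independent stationary centered Gaussian process with covariance $(r(|t|)-r(t_{J-1}))^+$. This is a covariance by Pólya's criterion, since it is even, continuous, convex on $[0,\infty)$ and vanishes at infinity. The process has variance $a_J$ and satisfies the hypotheses of Lemma 5(1).

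Let $\tilde Z(t)$ be the sum of everything attached to the intervals containing $t$. It has unit variance. If the last interval shared by $t$ and $t'$ has level $j<J-1$, their covariance is $r(t_j)\le r(|t-t'|)$. If it has level $J-1$, their covariance equals $r(|t-t'|)$. By Slepian's inequality, $K(c)\le[\max\tilde Z]_c$.

Let $c<m_1\le\dots\le m_J$. At level $j<J$, apply (16) with parameter $m_j$ and split off the independent normal variable. Then raise the parameter to $m_{j+1}$ for the levels below. At the last step use Lemma 5(1). Since $\sum_{j=0}^Ja_j=1$, this gives

$$K(c)\le\frac c2+1+\sum_{j=1}^J\Big(\frac{(m_j-c)a_j}2+\frac{h+1}{m_j}\Big). \tag{17}$$

The function $m(s)=\max\{c,(2/\hat A'(s))^{1/2}\}$ is nondecreasing and satisfies

$$\theta_c(\hat A'(s),1)=\tfrac12(m(s)-c)\hat A'(s)+1/m(s).$$

Choose $m_j=m(s_{j-1})+\sqrt h$. By monotonicity of $m$,

$$\sum_j(m_j-c)a_j\le\sqrt h+\int_0^\ell(m-c)A'\,ds,\qquad\sum_j\frac{h+1}{m_j}\le\sqrt h+\frac J{\sqrt h}+\int_0^\ell\frac{ds}m.$$

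On each component of $\{\hat A>A\}$, the function $\hat A$ is affine, so $m$ is constant, and $\hat A=A$ at both endpoints. Outside this set, $\hat A'=A'$ almost everywhere. Hence $\int(m-c)A'=\int(m-c)\hat A'$. Substituting in (17) gives $K(c)\le F(c)+C\ell^{1/4}$.

*Lower bound.* Let $N=\lfloor(e^h+1)/2\rfloor\ge e^h/3$. For $1\le j<J$, an interval of length $t_{j-1}$ contains $N$ intervals of length $t_j$ at mutual distance at least $t_j$. Iterate this selection from $[0,\tau]$, and choose one point in each interval of level $J-1$. Two points first separated at level $j$ have covariance at most $A(s_j)\le\hat A(s_j)$.

On the resulting $N$-ary tree, place independent centered normal variables. Give variance $\hat A(s_1)$ to the root and $\hat a_j=\hat A(s_{j+1})-\hat A(s_j)$ to each vertex of level $j$. The sums along branches have unit variance. Two branches first separated at level $j$ have covariance $\hat A(s_j)$. By Slepian's inequality, $S$ stochastically dominates the largest branch sum.

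Descend from the root, always moving to the child with the largest variable. The variables collected are independent, and the one at level $j$ is distributed as $\sqrt{\hat a_j}\,M_N$. Lemma 5(2) and (15) give

$$K(c)\ge\frac c2+\sum_{j=1}^{J-1}\theta_c(\hat a_j,h)-C\sum_{j=1}^{J-1}\sqrt{\hat a_j}.$$

The last sum is at most $\sqrt J$. By concavity and homogeneity,

$$\theta_c(\hat a_j,h)\ge\int_{s_j}^{s_{j+1}}\theta_c(\hat A',1)\,ds,\qquad\int_0^h\theta_c(\hat A',1)\,ds\le\sqrt{2h}.$$

Therefore $K(c)\ge F(c)-\sqrt{2h}-C\sqrt J\ge F(c)-C\ell^{1/4}$. ∎

## VI. Illustrations and Threshold Design

### A. Well connected networks

Since $r(t)\le e^{-\lambda_2t/\mu_k}$, we have $\Lambda\le1+(\log(\mu_k/\lambda_2))^+$. The Cauchy–Schwarz inequality gives $(1-1/n)^2\le2L_{kk}/\mu_k$, so $\mu_k\le8L_{kk}$. Thus $\Lambda$ is bounded whenever $L_{kk}/\lambda_2$ is bounded, as it is for complete graphs and for families of regular expanders. It is also bounded for the reduced DDM. In these cases, Proposition 6 gives

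$$K(0)=\sqrt{2\ell}+O(1),\qquad K(b)=\sqrt{2\ell}+\frac{\big((b-\sqrt{2\ell})^+\big)^2}{2b}+O(1).$$

For $b\le\sqrt{2\ell}$, both corrections equal $\sqrt{2\log n}+O(1)$. The first two statements of Theorem 4 then show that a single corrected threshold describes both speed and accuracy, at every $\eta$, up to $O(1/\sqrt{\mu_k})$. In this range, and to this precision, the equivalence proposed in [1] holds, with a correction that grows with $n$.

For larger $b$ the corrections separate. If $b\ge(1+\delta)\sqrt{2\ell}$ for a fixed $\delta>0$ and $b\to\infty$, their difference is of order $b$. At large thresholds, no single correction then describes both quantities. The change at $b=\sqrt{2\ell}$ corresponds to the freezing transition of the random energy model.

### B. Rings

We use the following criterion:

$$2(1-r(t))\le C\sqrt{t/n}\ \text{ on }[0,n]\quad\Longrightarrow\quad K(0)=O(1). \tag{18}$$

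It follows by comparing $Z(nt)$, $0\le t\le1$, with a multiple of fractional Brownian motion of Hurst index $1/4$, using the Sudakov–Fernique inequality.

On the ring with $n\ge3$ nodes and unit weights, $\mu_k=24n/(n^2-1)$ and

$$[e^{-sL}]_{kk}-\frac1n=\frac1n\sum_{j=1}^{n-1}e^{-4s\sin^2(\pi j/n)}\le\frac2n\sum_{j\ge1}e^{-16sj^2/n^2}\le\frac1{\sqrt s}.$$

By (6), $2(1-r(t))\le2\sqrt{\mu_kt}$. Hence $K(0)=O(1)$ and, by (8), $K(b)=b/2+O(1)$.

Multiplying all edge weights by a common factor rescales $\mu_k$ and preserves $r$. A ring and a complete graph can therefore share $n$, $\beta$ and $\mu_k$, while their corrections at weak drift are $O(1)$ and $\sqrt{2\log n}+O(1)$. They have the same reduced DDM. By Proposition 6, the reduced DDM gives the largest possible corrections up to a constant, and on rings it overstates them by an unbounded amount.

### C. Centrality need not order error rates

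The threshold-corrected approximation of [1, Table I] predicts that, at a common threshold, the error rate decreases with centrality. This can fail for the coupled DDM.

**Proposition 8 (*Reversal of the ordering*).** For arbitrarily large $n$ there is a tree with $n$ nodes and unit weights that contains nodes $i$ and $j$ with $\mu_i>\mu_j$ and the following property. For $\beta=1/(2n)$ and every common threshold $\eta\ge\sqrt{\log n}$,

$$\mathrm{ER}_i/\mathrm{ER}_j\ge\exp\big(\tfrac13\sqrt{\log n}-C\big).$$

*Proof.* Take two stars, with $3q$ and $q$ leaves, and join their hubs by a path of three edges, so that $n=4q+4$. Let $i$ be a leaf of the large star, and let $j$ be the hub of the small star.

The number $2/\mu_k$ is the $k$-th diagonal entry of the pseudoinverse of $L$. It equals the energy of the unit electrical flow from $k$ to the uniform distribution. On a tree this energy is $\sum_e(n_e/n)^2$, where $n_e$ counts the nodes that edge $e$ separates from $k$. As $q\to\infty$,

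$$2/\mu_i\to1+3/16,\qquad2/\mu_j\to27/16.$$

For large $q$ we thus have $1<\mu_j<\mu_i<2$. At both nodes, $b\le1$ and $\tau\ge n/2$.

At node $i$, Jensen's inequality gives $[e^{-sL}]_{ii}\ge e^{-s}$. By (6), $2(1-r(1))\ge e^{-1}-1/n\ge1/4$. Compare $Z$ at the integers in $[0,\tau]$ with independent normal variables of variance $1/8$. The Sudakov–Fernique inequality gives $K(0)\ge\frac12\sqrt{\log n}-C$.

Node $j$ has at least $q$ neighbors. For $\nu>0$, every vector $\boldsymbol v$ with $v_j=1$ satisfies

$$\boldsymbol v^\top(L+\nu I)\boldsymbol v\ge\sum_{l\sim j}\big((1-v_l)^2+\nu v_l^2\big)\ge\frac{q\nu}{1+\nu}.$$

Hence $[(L+\nu I)^{-1}]_{jj}\le(1+1/\nu)/q$. Taking $\nu=1/t$ gives $\int_0^t[e^{-sL}]_{jj}\,ds\le e(1+t)/q$. By (6), for $t\le n$,

$$2(1-r(t))\le\min\{t,\ e(2+t)/q\}\le C\sqrt{t/n}.$$

Thus $K(0)=O(1)$ at node $j$, by (18).

Theorem 4(2) and (8) now give $\eta^{\rm err}\le\eta-\frac13\sqrt{\log n}+C$ at node $i$, and $\eta^{\rm err}\ge\eta-C$ at node $j$. Since $2n\beta=1$, the claim follows from (2). ∎

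### D. Thresholds with a guaranteed error rate

Let $\alpha\in(0,1/2)$, and let $C$ be the constant of Theorem 4. By the second statement of that theorem, the threshold

$$\eta=\frac1{2n\beta}\log\frac{1-\alpha}\alpha+\frac{K(b)+C}{\sqrt{\mu_k}}$$

guarantees $\mathrm{ER}_k\le\alpha$. By the third statement, for sufficiently small $\alpha$ the guarantee fails if this threshold is lowered by $3C/\sqrt{\mu_k}$. A node that knows only $n$, $\beta$ and $\mu_k$ keeps the guarantee by using $\Phi(b)+1$ in place of $K(b)$.

## VII. Conclusions and Future Directions

On a connected undirected network, the maximum of the stationary error process over one window governs the threshold corrections of the coupled DDM up to a universal constant. Its mean gives the correction for the expected decision time at every threshold. Its exponential mean gives the correction for the error rate at weak drift or large thresholds. The node certainty index sets the unit in which the corrections are measured, and the correlation profile sets their size.

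We have not optimized the universal constants, so the results do not assess the numerical fit in [1] for networks of at most ten nodes. Two further questions remain open. One is a matching estimate of the error rate on general networks when $b>1$ and (10) fails. The other is an extension to directed networks, where the error process need not be independent of the pooled evidence.
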